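# The Vanishing Blind Spot: Nearly Lipschitz Recovery of Convex Bodies from Finitely Many X-Rays

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that in dimension $D\ge3$, every sufficiently dense finite set of parallel X-rays determines convex bodies of bounded eccentricity, with stability arbitrarily close to Lipschitz. If the X-rays of two such bodies agree within $\varepsilon$, the bodies agree within $C\varepsilon^{1-\gamma}$. Here $\gamma>0$ is arbitrary, and the required density depends only on $D$, $\gamma$ and the eccentricity. The estimate holds in every $L^p$ norm, so it covers Hausdorff distance and volume. The bodies need not be smooth or symmetric, and the directions need not be coplanar or generic. This answers the higher-dimensional form of Gardner's Problem 1.5 up to an arbitrarily small loss in the exponent. The statement is false in the plane. Away from ellipsoids we obtain Lipschitz stability in every dimension. As a consequence, a fixed finite set of directions permits reconstruction from $N$ noisy chord lengths at nearly the minimax rate.

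## 1 Introduction

**X-rays leave gaps.** The X-ray of a convex body in a given direction records the lengths of all chords parallel to that direction. Hammer (1963) asked how many X-rays determine the body. Problem 1.5 of Gardner (1995), posed in the plane, asks how stable the determination is.

Wang (2026) uses X-rays as a model for item-level evaluation of language models, and raises the stability question in $\mathbb R^D$. For $m$ well-spread directions, that paper argues that the gaps between directions force an error of order $m^{-2/(D-1)}$. It also conjectures, in an appendix, that the exponent is larger. We show that for $D\ge3$ this error term disappears once $m$ exceeds a constant.

**Determine, stabilise, estimate.** Every sufficiently dense set of directions *determines* all bodies of bounded eccentricity (Corollary 1). The determination is *stable* with exponent $1-\gamma$ (Theorem 1), and with exponent $1$ away from ellipsoids (Theorem 2). Noisy data then *estimate* the body at nearly the best possible rate (Corollary 2).

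**Closest earlier results.** Gardner and McMullen (1980) showed that four suitable directions determine all planar convex bodies. Slicing extends this to four coplanar directions in $\mathbb R^D$. Their condition on the directions is arithmetic, and arbitrarily small perturbations can destroy it. Volčič (1986) proved that the inverse map is continuous, without a rate. Longinetti (1985) bounded the area between two planar bodies with $m$ equal X-rays by $O(m^{-2})$. We know of no published Hölder estimate for a fixed finite set of parallel directions. Section 5 gives further context and credits the tools.

## 2 Setup

Let $\mathcal K_R$ be the class of convex bodies with $B^D\subset K\subset RB^D$, where $B^D$ is the unit ball. For a unit vector $u$, the X-ray of $K$ is
$$X_uK(y)=\operatorname{length}\big(K\cap(y+\mathbb Ru)\big),\qquad y\in u^\perp .$$
A finite set $U\subset S^{D-1}$ is *$\theta$-dense* if every unit vector lies within $\theta$ of $U\cup(-U)$.

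**Distances.** Write $\rho_K$ for the radial function. For $1\le p\le\infty$ put
$$d_p(K,L)=\|\rho_K-\rho_L\|_{L^p(S^{D-1})},\qquad \varepsilon_p(K,L)=\max_{u\in U}\|X_uK-X_uL\|_{L^p(u^\perp)} .$$
On $\mathcal K_R$, the distance $d_\infty$ is comparable to the Hausdorff distance, and $d_1$ to $\operatorname{vol}(K\triangle L)$.

**Notation.**

| Symbol | Meaning |
|---|---|
| $n=D-1$ | dimension of the boundary |
| $B(y,r)$, $B(r)$ | open ball of radius $r$ about $y$, about $0$ |
| $\psi_+,\psi_-$ | positive and negative parts of $\psi$ |
| $c,C$ | positive constants, never depending on $p$ |

## 3 Stability Bound

**Theorem 1 (Nearly Lipschitz Stability).** *Let $D\ge3$, $R\ge1$ and $0<\gamma<1$. There are $\theta,C>0$, depending only on $D,R,\gamma$, such that for every $\theta$-dense set $U$,*
$$d_p(K,L)\le C\,\varepsilon_p(K,L)^{1-\gamma}\qquad\text{for all }K,L\in\mathcal K_R,\ 1\le p\le\infty .$$

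*Proof sketch.* Let $\psi$ be the signed gap between the two boundaries. If the X-rays agree, then $\psi$ at one end of a chord is a negative multiple of $\psi$ at the other end. Closed walks along chords therefore act as approximate symmetries of $\psi$.

Unless the body is close to an ellipsoid, some walk changes the size of $\psi$, which forces $\psi$ to be small. Near an ellipsoid the walks approximate the rigid motions of a tangent space. For $D\ge3$ these include rotations, and the commutator of a small rotation with a translation is a much shorter translation.

Convexity lets us zoom in where these maps become more nearly affine, and repeat. We reach scale $h$ while amplifying errors by only $h^{-\gamma}$. At a small enough scale, $\psi$ cannot take substantial values of both signs. The full proof is in Appendices A–C.

**Corollary 1 (Exact Determination).** *For $D\ge3$ and $R\ge1$ there is $\theta>0$ with the following property. If a convex body lies between concentric balls whose radii have ratio $R$, then its X-rays in any $\theta$-dense set determine it among all convex bodies.*

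Ellipsoids are the only source of the loss $\gamma$.

**Theorem 2 (Lipschitz Stability away from Ellipsoids).** *Let $D\ge2$, and let $\mathcal C\subset\mathcal K_R$ be compact and contain no ellipsoid. There are $\theta,C>0$ such that for every $\theta$-dense set $U$,*
$$d_p(K,L)\le C\,\varepsilon_p(K,L)\qquad\text{for all }K\in\mathcal C,\ L\in\mathcal K_R,\ 1\le p\le\infty .$$

*Proof in Appendix C.*

**Proposition 1 (Tightness).**

(a) *Theorem 1 and Corollary 1 fail for $D=2$, $R=2$.*

(b) *For $R>1$, no finite $U$ admits an exponent greater than $1$.*

(c) *Without an inner ball, no finite $U$ admits a bound $\operatorname{vol}(K\triangle L)\le C\varepsilon_1^{\alpha}$ with $\alpha>1/2$.*

*Proof in Appendix D.*

## 4 Corollaries in Practice

**The rate in the number of directions.** Quasi-uniform sets of $m$ directions are $\theta$-dense once $m\ge m_0(\theta)$. A set of $m$ independent uniform directions is $\theta$-dense with probability at least $1-Ce^{-cm}$. For these sets the noiseless error on $\mathcal K_R$ is zero when $D\ge3$. Thus on this class the X-ray bound conjectured by Wang (2026) holds with every exponent, and the claimed equality of the X-ray and width rates fails.

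**Noisy chord lengths.** We observe $N$ independent triples $(u_i,y_i,Y_i)$. The direction $u_i$ is uniform in $U$, the point $y_i$ is uniform in $RB^D\cap u_i^\perp$, and $Y_i$ is $X_{u_i}K(y_i)$ plus independent standard Gaussian noise.

**Corollary 2 (Nearly Minimax Reconstruction).** *Let $D\ge3$, $R>1$, and let $U$ be as in Theorem 1. With constants depending on $D,R,\gamma,U$,*
$$c\,N^{-\frac{2}{D+3}}\ \le\ \inf_{\widehat K}\sup_{K\in\mathcal K_R}\mathbb E\operatorname{vol}(\widehat K\triangle K)\ \le\ C\,N^{-\frac{2(1-\gamma)}{D+3}} .$$

*Proofs of both corollaries in Appendix D.*

## 5 Related Work

Dulio, Longinetti, Peri and Venturi (2008) give sharp affine versions of Longinetti's estimate. Gardner and Kiderlen (2007) give a consistent planar reconstruction from noisy X-rays. In $\mathbb R^3$, six directions in general position can fail to determine a convex body, and Gardner's Problem 2.1 asks whether seven always suffice; see Huck, Moll and Nilsson (2014).

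Following chords around the boundary is a classical technique (Gardner and McMullen, 1980; Falconer, 1983). Producing short motions from commutators is the idea behind the Solovay–Kitaev theorem (Dawson and Nielsen, 2006). Ghys (1993) used commutator contraction for diffeomorphisms, and Dolgopyat and Krikorian (2007) proved stable ergodicity for smooth volume-preserving perturbations of rotations of even-dimensional spheres. Our maps need not preserve volume, and their derivatives have no uniform modulus of continuity. Appendix A develops a renormalisation that works with Hölder continuity in the mean.

Lemma 4 is a nonsmooth form of the characterisation of quadrics by the Joachimsthal integral (Arnold and Tabachnikov, 2021). The estimator in Corollary 2 follows Yatracos (1985).

## 6 Discussion

**Takeaways and limitations.** In the plane, uniqueness depends on the arithmetic of the directions. In higher dimensions, density suffices for bodies of bounded eccentricity.

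The threshold $\theta$ comes from a compactness argument and depends on $R$ and $\gamma$, so we do not settle the seven-direction problem. We also do not reach exponent $1$ near ellipsoids, where the linearised question is a spectral gap problem for a finite set of reflections. The link to language model evaluation is Wang's modelling proposal, and we make no empirical claim about it.

## Appendix A. Renormalisation of approximate symmetries

### A.1 Setup and notation

Fix $\beta\in(0,1)$, a *floor* $h>0$, an exponent $p\in[1,\infty)$ and a continuous function $\psi$. A *move* is a $C^1$ diffeomorphism $g$ from a ball $\Omega\subset\mathbb R^n$ onto its image, together with a continuous nonvanishing *multiplier* $M_g:\Omega\to\mathbb R$.

Its *jet* is the matrix $J_g=\operatorname{diag}(Dg,M_g)$. Moves are composed and inverted by the rules
$$J_{g\circ f}=(J_g\circ f)J_f,\qquad J_{g^{-1}}\circ g=J_g^{-1}.$$
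The *defect* and *roughness* of $g$ are
$$\Delta_g=|\psi\circ g-M_g\psi|,\qquad \Phi_g(x)=\sup_{x'\in\Omega}\frac{\|J_g(x')-J_g(x)\|}{(|x'-x|+h)^\beta}.$$
The source and target may be different copies of $\mathbb R^n$, each with its own $\psi$.

**Lemma 1 (Words).** *Let $w=g_N^{\pm1}\circ\dots\circ g_1^{\pm1}$ be defined on a ball $\Omega$. Suppose that along the orbit of $\Omega$, the jet of every block of consecutive letters, and its inverse, have norm at most $A$. Then*
$$\int_\Omega\Phi_w\le C\sum_i\int\Phi_{g_i},\qquad \|\Delta_w\|_{L^p(\Omega)}\le C\sum_i\|\Delta_{g_i}\|_p,$$*where $C$ depends only on $n$ and $A$.*

*Proof.* Let $w_i$ be the composition of the first $i$ letters. Put $z_i=w_{i-1}$ if the $i$th exponent is $+1$, and $z_i=w_i$ otherwise. Each $z_i$ is injective and $A$-Lipschitz, with Jacobian at least $A^{-n}$ in absolute value.

Telescope the product of jets, using $X^{-1}-Y^{-1}=X^{-1}(Y-X)Y^{-1}$ for inverse letters. This gives $\Phi_w\le C\sum_i\Phi_{g_i}\circ z_i$. The relations
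$$\Delta_{g\circ f}\le\Delta_g\circ f+|M_g\circ f|\,\Delta_f,\qquad \Delta_{g^{-1}}\circ g=\Delta_g/|M_g|$$
give $\Delta_w\le C\sum_i\Delta_{g_i}\circ z_i$. Now change variables. ∎

### A.2 The renormalisation estimate

**Proposition 2.** *Let $n\ge2$, $\beta,\gamma\in(0,1)$ and $\sigma=1/(200n)$. There are a finite set $\mathcal A$ of orientation-preserving isometries of $\mathbb R^n$, each moving $0$ by at most $2\sigma$, and constants $\eta_0,C_*>0$ with the following property.*

*Let $0<h\le1$, and let $\psi$ be $1$-Lipschitz on $B(2)$. Suppose that for each $A\in\mathcal A$ there is a move $g:B(1)\to B(2)$ with*
$$|g(0)-A(0)|\le\eta_0,\quad \|J_g(0)-\operatorname{diag}(DA,1)\|\le\eta_0,\quad \int\Phi_g\le\eta_0,\quad \|\Delta_g\|_p\le\varepsilon .$$
*Then*
$$\min_\pm\|\psi_\pm\|_{L^p(B(\sigma))}\le C_*h^{-\gamma}(\varepsilon+h).$$

*Proof.* Put
$$\tau=2\sigma,\qquad \kappa=\frac1{12n},\qquad s_l=2^{-l}\tau,\qquad \Lambda=2^k .$$
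We take the integer $k$ large in terms of $n,\beta,\gamma$, then $\eta$ small in terms of $k$, and finally $\eta_0$ small in terms of $\eta$. In this proof $C$ depends only on $n$, while $C_k$ may also depend on $k$.

For each $i\le n$ fix an index $i^*\ne i$. This is where $n\ge2$ is used. Let $A_i$ be the rotation through angle $1/\Lambda$ from $e_{i^*}$ towards $e_i$. Then
$$\|A_i-I\|\le\Lambda^{-1},\qquad |(A_i-I)e_{i^*}-\Lambda^{-1}e_i|\le\Lambda^{-2}.\tag{1}$$

**Step 1: Kits.** A *kit* consists of moves $t_{l,i}$ and $r_i$ on $B(1)$, for $0\le l<k$ and $1\le i\le n$, with
$$|t_{l,i}(0)-s_le_i|\le\kappa s_l,\qquad |r_i(0)|\le\tau .\tag{2}$$
Its parameters are the following maxima over the kit:
$$a=\max\|J_{t_{l,i}}(0)-I\|,\qquad b=\max\|J_{r_i}(0)-\operatorname{diag}(A_i,1)\|,$$
$$\omega=\max\int\Phi_g,\qquad E=\max\|\Delta_g\|_p .$$
Let $\mathcal A$ consist of the $A_i$ and the translations by $s_le_i$, $0\le l<k$. The hypothesis then gives a kit with $a,b,\omega\le\eta_0$ and $E\le\varepsilon$.

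Consider any kit with $a,b,\omega\le\eta$ and floor $h\le1$. Each of its moves has a point where $\Phi_g\le C\omega$. Hence
$$\|J_g(x)-J_g(0)\|\le C\omega\quad\text{for all }x\in B(1).\tag{3}$$
So each move is within $C\eta$ in $C^1$ of its *model*, which is the isometry $x\mapsto x+t_{l,i}(0)$ or $x\mapsto A_ix+r_i(0)$. Its multiplier is within $C\eta$ of $1$, and its inverse is defined on $B(3/4)$. The model of a word is the same word in the models of its letters.

**Step 2: Fine translations.** For $0\le l<2k$ define recursively
$$t_{l+k,i}=r_i\circ t_{l,i^*}\circ r_i^{-1}\circ t_{l,i^*}^{-1}.$$
Each $t_{l,i}$ with $l<3k$ has at most ten letters. Its model is translation by a vector $v_{l,i}$, and $v_{l+k,i}=(A_i-I)v_{l,i^*}$. By (1), each commutator increases the relative error by at most $1/\Lambda$. Therefore
$$|v_{l,i}-s_le_i|\le2\kappa s_l\qquad(0\le l<3k).$$

Suppose $|v|\le2\sqrt n\,s_l$, and let $c_i$ be an integer nearest to $v\cdot e_i/s_l$. Then $\sum|c_i|\le3n$ and
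$$\Big|v-\sum_ic_iv_{l,i}\Big|\le s_l\Big(\frac{\sqrt n}2+6n\kappa\Big)\le2\sqrt n\,s_{l+1}.$$
Repeat this at levels $l+1,\dots,3k-1$. We obtain a word $W(v,l)$ of at most $Ck$ letters, built from blocks $t_{l',i}^{\pm1}$ with $l'\ge l$. Its model is translation by a vector within $\Lambda^{-3}/2$ of $v$.

We apply these words on $B(1/4)$, possibly after one letter $r_i$. The blocks of the model move a point by at most $12n\tau$ in total. Each letter changes its norm by at most $2\tau$. So the model orbit stays in the ball of radius $\frac14+(12n+21)\tau<\frac12$.

The actual orbit is within $C_k\eta$ of the model orbit. For small $\eta$, the words are therefore defined, and Lemma 1 applies with $A=2$. Their Jacobians and multipliers lie in $[\frac12,2]$, and
$$|W(v,l)(x)-x-v|\le\Lambda^{-3}\qquad(x\in B(1/4)).\tag{4}$$

**Step 3: A new kit.** For $0\le l<k$ put
$$\hat t_{l,i}=W(s_{l+k}e_i,\,l+k),\qquad \hat r_i=W(-r_i(0),0)\circ r_i .$$
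As in (4), we have $|\hat r_i(x)-A_ix|\le\Lambda^{-3}$ on $B(1/4)$.

There are at most $Ck$ of these words $w$. By Lemma 1, on $B(1/4)$,
$$\int\sum_w\Phi_w\le Ck^2\omega,\qquad \Big\|\sum_w\Delta_w\Big\|_p\le Ck^2E .$$
By Fubini's theorem and Markov's inequality, some $y\in B(\sigma)$ has the following property. The averages of $\sum_w\Phi_w$ and $(\sum_w\Delta_w)^p$ over $B(y,1/\Lambda)$ are at most $C$ times their respective integrals over $B(1/4)$.

Rescale about this point:
$$\psi'(x)=\psi(y+x/\Lambda),\qquad w'(x)=\Lambda\big(w(y+x/\Lambda)-y\big),\qquad h'=\Lambda h .$$
Multipliers are carried over unchanged. For large $k$ the rescaled words satisfy (2), because
$$|\hat t_{l,i}'(0)-s_le_i|\le\Lambda^{-2}\le\kappa s_l,\qquad |\hat r_i'(0)|\le|y|+\Lambda^{-2}\le\tau .$$
So they form a kit for $\psi'$. Rescaling preserves jets and defects, and multiplies roughness by at most $\Lambda^{-\beta}$. Thus
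$$\omega'\le Ck^2\Lambda^{-\beta}\omega,\qquad E'\le Ck^2E.\tag{5}$$

By (3), replacing the jet of every letter by its value at $0$ changes the jet of a word by at most $Ck\omega$. Each block of $\hat t_{l,i}$ is a commutator with some $r_{i'}$, and $\|J_{r_{i'}}(0)-I\|\le2/\Lambda$. For matrices near the identity,
$$\|XYX^{-1}Y^{-1}-I\|\le C\|X-I\|\,\|Y-I\| .$$
It follows that
$$a'\le Ck(a/\Lambda+\omega),\qquad b'\le b+Ck(a+\omega).\tag{6}$$

**Step 4: Comparing the two scales.** Cover $B(\sigma)$ by at most $C\Lambda^n$ balls $B(z,\sigma/(2\Lambda))$ with $z\in B(\sigma)$. By (4), the word $w=W(y-z,0)$ maps such a ball into $B(y,\sigma/\Lambda)$. Since $M_w\ge\frac12$,
$$\psi_\pm\le2\,\psi_\pm\circ w+2\Delta_w .$$
Raise this to the power $p$, integrate, and sum over the cover. The factor $\Lambda^n$ cancels against the rescaling, so for each sign
$$\|\psi_\pm\|_{L^p(B(\sigma))}\le C\|\psi'_\pm\|_{L^p(B(\sigma))}+C_kE .\tag{7}$$

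**Step 5: Iteration.** Let $C\ge2$ bound the constants called $C$ in (5)–(7). Take $k$ so large that
$$Ck/\Lambda\le\tfrac12,\qquad Ck^2\Lambda^{-\beta}\le\tfrac12,\qquad C^2k^2\le\Lambda^\gamma .$$
Iterate Steps 2–4, indexing the successive kits by $j$. By (5) and (6),
$$\sum_j\omega_j\le2\eta_0,\qquad \sum_ja_j\le C_k\eta_0,\qquad b_j\le C_k\eta_0 .$$
For small $\eta_0$ all these parameters stay below $\eta$. We can therefore continue for as long as the floor is at most $1$.

Let $q$ be the least integer with $\Lambda^qh>1$. After $q$ steps the rescaled function $\psi^{(q)}$ has Lipschitz constant below $h$. On $B(\sigma)$ it either has constant sign or has a zero. In both cases one of $\psi^{(q)}_\pm$ is at most $h$ there. For that sign, (5) and (7) give
$$\|\psi_\pm\|_{L^p(B(\sigma))}\le C^qh+C_k\sum_{j<q}(C^2k^2)^j\varepsilon\le C_k\Lambda^{\gamma q}(h+\varepsilon).$$
Finally, $\Lambda^q\le\Lambda/h$. ∎

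## Appendix B. Chords of nearby convex bodies

### B.1 Setup and notation

A *converging sequence* consists of:

- smooth bodies $K_j\ne L_j$ in $\mathcal K_R$, both tending to one convex body $Q$;
- $\theta_j$-dense sets $U_j$, with $\theta_j\to0$;
- exponents $p_j\in[1,\infty)$.

The limit $Q$ need not be smooth. We drop the index $j$ and write $d=d_p(K,L)$ and $\varepsilon=\varepsilon_p(K,L)$. Statements are for all large $j$, with constants independent of $j$.

Let $F,G,F_Q$ be the gauges (Minkowski functionals) of $K,L,Q$. They are convex, positively homogeneous and $1$-Lipschitz. Put
$$\psi=(G-1)|_{\partial K},\qquad H=\sup_{|z|\le R+1}|G(z)-F(z)|,$$
so that $H\to0$.

We have $\psi=\rho_K/\rho_L-1$, and $|\psi(x)|$ is comparable to $\operatorname{dist}(x,\partial L)$. Radial projection from $\partial K$ to the sphere is uniformly bi-Lipschitz. Hence
$$d\asymp\|\psi\|_{L^p(\partial K)}\asymp\|\operatorname{dist}(\cdot,\partial L)\|_{L^p(\partial K)},\qquad cH^D\le d\le CH.\tag{8}$$
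For the lower bound, note that $|\psi|\ge cH$ on a surface patch of radius $cH$.

A chord $[x,x']$ of $Q$ is *deep* if it meets the interior of $Q$. This is an open condition on the endpoints. A *walk* is a finite sequence of boundary points in which consecutive points span deep chords.

A boundary point $x$ is *regular* if $\nu(x)=\nabla F_Q(x)$ exists. Regular points are dense in $\partial Q$. We use the following standard fact (Rockafellar, 1970, Theorem 24.5): if $x$ is regular and $z_j\to x$, then $\nabla F_j(z_j)$ and $\nabla G_j(z_j)$ tend to $\nu(x)$. The same holds at every differentiability point of $F_Q$.

### B.2 Transport along chords

**Lemma 2 (Chord Identity).** *Let a line with direction $u$ enter $K$ at $x$ and leave it at $x'$. Suppose that it contains a point where $F\le1-\delta$, and that $H\le\delta/4$. Then*
$$\psi(x')=-\frac{q'}{q}\,\psi(x)+q'\,(X_uK-X_uL),$$
*with the X-rays evaluated on this line. Here $q,q'\in[\delta/(4R),1]$ are averages of $|\nabla G\cdot u|$ over segments of length at most $4RH/\delta$ that start at $x$ and $x'$ respectively. Moreover $|\nabla F\cdot u|\ge\delta/(2R)$ at $x$ and $x'$.*

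*Proof.* The line contains a point where $G\le1-3\delta/4$. So it meets $L$ in a segment $[x+au,\,x'-a'u]$, and $X_uK-X_uL=a+a'$.

Between $x$ and $x+au$, the convex function $G$ is monotone and at least $1-\delta/4$. Comparison with the point above gives $-\nabla G\cdot u\ge(\delta/2)/(2R)$ there. Thus
$$\psi(x)=G(x)-G(x+au)=aq,$$
where $q$ is the average of $-\nabla G\cdot u$ over this segment. In particular $|a|\le4RH/\delta$. Likewise $\psi(x')=a'q'$, and the identity follows. The last claim is the same convexity argument applied to $F$. ∎

**Lemma 3 (Localisation).** *For every neighbourhood $W_0$ of a point $x_0\in\partial Q$,*
$$d\le C\min_\pm\|\psi_\pm\|_{L^p(W_0\cap\partial K)}+C\varepsilon .$$

*Proof.* Let $[x,x']$ be a deep chord and $W'$ a neighbourhood of $x'$. Choose $u_j\in\pm U_j$ tending to its direction. For a small neighbourhood $W$ of $x$, the chords of $K$ in direction $u_j$ that start in $W$ end in $W'$. They satisfy Lemma 2 with a fixed $\delta$.

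These chords are uniformly transversal to $\partial K$. So projection from either end to $u_j^\perp$ has Jacobian bounded above and below. The coefficient $-q'/q$ is negative and bounded away from $0$. Hence
$$\|\psi_\pm\|_{L^p(W\cap\partial K)}\le C\|\psi_\mp\|_{L^p(W'\cap\partial K)}+C\varepsilon.\tag{9}$$

Any $x\in\partial Q$ is joined to all nearby boundary points by walks of length two, through the point opposite to $x$ across the origin. Since $\partial Q$ is connected, any two boundary points are joined by an even walk. Taking one extra chord first gives an odd walk as well.

Apply (9) along an even and an odd walk from $x$ to $x_0$, choosing the neighbourhoods backwards from $W_0$. This bounds $\psi$ near $x$ by either one of $\psi_\pm$ on $W_0$, up to $C\varepsilon$. Finitely many such neighbourhoods cover $\partial Q$, and hence cover $\partial K$. ∎

### B.3 Holonomy

For regular $x$ let $T_x=\nu(x)^\perp$. For a deep chord with regular ends $x,x'$ and direction $u$, let $P_{x,x'}:T_x\to T_{x'}$ be projection along $u$, and put
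$$\mu(x,x')=\frac{\nu(x')\cdot u}{\nu(x)\cdot u}<0 .$$
A closed walk through regular points has a *holonomy* $A$, the product of the maps $P$, and a *multiplier* $\mu$, the product of the numbers $\mu(x,x')$. Reversing the walk inverts both.

**Lemma 4.** *If every closed walk through regular points has $|\mu|=1$, then $Q$ is an ellipsoid.*

*Proof.* Any two regular points are joined by a walk, and its other vertices can be perturbed to be regular. So the hypothesis gives a positive function $f$ on regular points with $f(x')/f(x)=|\mu(x,x')|$ on deep chords. Put $V=\nu/f$. Then
$$(V(x)+V(x'))\cdot(x-x')=0\tag{10}$$
on deep chords. A chord that is not deep lies in a supporting hyperplane, and is therefore orthogonal to both normals. So (10) holds for all pairs of regular points.

Fix affinely independent regular points $y_0,\dots,y_D$. Subtracting two instances of (10) gives
$$V(x)\cdot(y_i-y_0)=V(y_i)\cdot(x-y_i)-V(y_0)\cdot(x-y_0).$$
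Thus $V$ extends to an affine map. The polynomial $\Pi(x)=(V(x)+V(y_0))\cdot(x-y_0)$ has degree at most two and vanishes on $\partial Q$. It is nonzero, since $\nabla\Pi(y_0)=2V(y_0)$.

Choose an interior point $z$ of $Q$ with $\Pi(z)\ne0$. On every line through $z$, the polynomial has a zero on each side of $z$. So its quadratic part is definite, and its zero set is the boundary of an ellipsoid, equal to $\partial Q$. ∎

### B.4 Regularity in the mean

**Lemma 5.** *Suppose $Q$ is a ball centred at the origin. There are a constant $C_0$ and functions $\Psi\ge1$ on $\partial K$, with $\|\Psi-C_0\|_{L^1(\partial K)}\to0$, such that for $x\in\partial K$ and $|z-x|\le1/100$,*
$$|\nabla F(z)-\nabla F(x)|+|\nabla G(z)-\nabla F(x)|\le\Psi(x)\,(|z-x|+H)^{1/8}.\tag{11}$$

*Proof.* For $r\le1/8$ put
$$o(x,r)=\sup_{|z-x|\le r}|\nabla F(z)-\nabla F(x)| .$$
Let $\tilde F\ge0$ be $F$ minus its tangent affine function at $x$. Then
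$$o(x,r)\le\frac1r\sup_{B(x,2r)}\tilde F\le\frac{C}{r^{n+1}}\int_{\partial B(x,4r)}\tilde F\le\frac C{r^n}\int_{B(x,4r)}\operatorname{div}\nabla F .$$
The first inequality uses convexity, and the second uses subharmonicity and the Poisson kernel. For the third, $\tilde F$ on the sphere is at most $4r$ times its outward derivative, and we apply the divergence theorem.

The balls $B(x,4r)$ lie in the shell $\{|F-1|\le4r\}$. By homogeneity and the divergence theorem, the integral of $\operatorname{div}\nabla F\ge0$ over this shell is
$$\big((1+4r)^n-(1-4r)^n\big)\int_{\partial K}|\nabla F|\le Cr .$$
A ball of radius $4r$ contains area at most $Cr^n$ of $\partial K$. Fubini's theorem now gives $\int_{\partial K}o(x,r)\,dx\le Cr$. Hence
$$\Psi_0(x)=1+\sum_{l\ge3}2^{l/2}o(x,2^{-l})$$
is bounded in $L^1(\partial K)$, and $o(x,r)\le C\Psi_0(x)r^{1/2}$.

Put $r=|z-x|+\sqrt H$. For every unit vector $e$,
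$$\nabla G(z)\cdot e\le\frac{G(z+re)-G(z)}r\le\nabla F(x)\cdot e+o(x,2r)+\frac{2H}r .$$
So the left side of (11) is at most $C\Psi_0(x)t^{1/4}$, where $t=|z-x|+H$.

Since $F_Q$ is smooth away from $0$, both $\nabla F$ and $\nabla G$ converge uniformly to $\nabla F_Q$ on the region in question. The left side of (11) is therefore also at most $Ct+\zeta_j$, where $\zeta_j\to0$. The smaller of the two bounds is at most
$$Ct+C\sqrt{\zeta_j\Psi_0(x)}\;t^{1/8}.$$
Take $\Psi=C_0+C\sqrt{\zeta_j\Psi_0}$. ∎

### B.5 From walks to moves

For a regular point $x$ and a scale $\lambda>0$, define the chart
$$\varphi_x:T_x\to\partial K,\qquad \varphi_x(v)=\frac{x+\lambda v}{F(x+\lambda v)} .$$
Defects on $T_x$ refer to the function $\psi\circ\varphi_x$. Roughness refers to
$$h=H^{4D},\qquad \beta=\frac1{64D}.$$
We call a nonnegative quantity *negligible* if its $\limsup$ as $j\to\infty$ tends to $0$ as $\lambda\to0$.

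**Lemma 6.** *Fix a closed walk through regular points, based at $x_0$, with holonomy $A$ and multiplier $\mu$. Fix $b\in T_{x_0}$ and a ball $\Omega\subset T_{x_0}$. For small $\lambda$ and then large $j$, there is a move $g:\Omega\to T_{x_0}$ such that:*

(i) *the $C^1$ distance from $g$ to $v\mapsto Av+b$ is negligible, as is $\sup|M_g-\mu|$;*

(ii) *$\|\Delta_g\|_p\le C_\lambda\varepsilon$;*

(iii) *if $Q$ is a ball centred at the origin, then $\int\Phi_g$ is negligible.*

*Proof.* By Lemma 1 it suffices to treat one chord $[x,x']$ on an arbitrary ball, with model $v\mapsto P_{x,x'}v+b$ for $b\in T_{x'}$. We then compose, taking $b=0$ except on the last chord.

Let $u_0$ be the direction of $x'-x$. Choose $u=u_j\in\pm U_j$ tending to the direction of $x'+\lambda b-x$. Let $\pi_u$ be orthogonal projection onto $u^\perp$, and put
$$\Theta(v)=\lambda^{-1}\pi_u(\varphi_x(v)-x),\qquad \Theta'(v')=\lambda^{-1}\pi_u(\varphi_{x'}(v')-x).$$
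We have $F_Q(x+\lambda v)=1+o(\lambda)$ on bounded sets, and
$$D\Theta(v)\xi=\pi_u\,\frac{\xi-\big(\nabla F(\varphi_x(v))\cdot\xi\big)\varphi_x(v)}{F(x+\lambda v)}.\tag{12}$$
The same formulas hold at $x'$.

By the convergence of gradients, $\Theta$ and $\Theta'$ are at negligible $C^1$ distance, on bounded sets, from
$$v\mapsto\pi_{u_0}v\qquad\text{and}\qquad v'\mapsto\pi_{u_0}(v'-b).$$
Both are affine isomorphisms onto $u_0^\perp$, since the chord is deep. So $g=\Theta'^{-1}\circ\Theta$ is defined on the given ball, and is at negligible $C^1$ distance from the model.

The points $\varphi_x(v)$ and $\varphi_{x'}(g(v))$ are the ends of a chord of $K$ in direction $u$. Lemma 2 applies with a fixed $\delta$. Set $M_g=-q'/q$. The convergence of gradients gives the rest of (i). The defect is at most $|X_uK-X_uL|$ on the chord, so a change of variables gives (ii).

For (iii), apply (11) to (12), and to the averages defining $q$ and $q'$. With $C$ independent of $\lambda$, this yields
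$$\|J_g(v')-J_g(v)\|\le C\big[\Psi(\varphi_x(v))+\Psi(\varphi_{x'}(g(v)))\big]\,(\lambda|v'-v|+H)^{1/8}.$$
For large $j$ we have $\sqrt H\le\lambda$. Since $h^\beta=H^{1/16}$, the last factor is then at most $C\lambda^{1/8}(|v'-v|+h)^\beta$. For fixed $\lambda$, the bracket tends to $2C_0$ in $L^1$. Hence $\limsup_j\int\Phi_g\le C\lambda^{1/8}$. ∎

## Appendix C. Theorems 1 and 2 proof: stability

**Proposition 3.** *Consider a converging sequence, and let $0<\gamma<1$.*

(a) *If $Q$ is not an ellipsoid, then $d\le C\varepsilon$ for large $j$.*

(b) *If $Q$ is an ellipsoid and $D\ge3$, then $d^{1+\gamma}\le C\varepsilon$ for large $j$.*

*Proof.* **Part (a).** Lemma 4 gives a closed walk with $|\mu|\ne1$, based at a regular point $x_0$. By reversing and repeating it we make $|\mu|$ as small as we wish in terms of $n$. Let $A$ be its holonomy. A walk out and back along one chord has holonomy $I$ and multiplier $1$. So Lemma 6 also supplies moves close to any prescribed translations.

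Choose $r\in(0,1)$ and disjoint balls $B(y,r)$ that lie in $AB(1/2)$ and fill a fraction of its volume depending only on $n$. Cover $B(1)$ by at most $C_nr^{-n}$ balls $B(z,r/2)$. Fix $\lambda$ so small that the following hold for large $j$.

- For each pair $(y,z)$, some move sends $B(z,r/2)$ into $B(y,r)$, with Jacobian and multiplier in $[\frac12,2]$.
- Some move $g$ has $g(B(1))\supset AB(1/2)$, $|\det Dg|\le2|\det A|$ and $|M_g|\le2|\mu|$.

Write $\langle\Omega\rangle$ for the $L^p$ norm of $\psi\circ\varphi_{x_0}$ with respect to normalised volume on $\Omega$. Summing over the cover, as in Step 4 of Appendix A, gives $\langle B(1)\rangle\le C_n\langle B(y,r)\rangle+C\varepsilon$ for every $y$. Choosing the best $y$ and then using $g$,
$$\langle B(1)\rangle\le C_n\langle AB(1/2)\rangle+C\varepsilon\le C_n'|\mu|\,\langle B(1)\rangle+C\varepsilon .$$
The constant $C_n'$ depends only on $n$, so we may assume $C_n'|\mu|\le\frac12$. Then $\langle B(1)\rangle\le C\varepsilon$. Apply Lemma 3, with $W_0$ the open cone over $x_0+\lambda B(1)$.

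**Part (b).** A fixed affine map changes $\varepsilon$, the density $\theta_j$ and, by (8), the distance $d$ by bounded factors. So we may assume $Q=2B^D$, after changing $R$.

For this body, $P_{x,x'}$ is the restriction of the orthogonal reflection exchanging $x$ and $x'$, and $\mu(x,x')=-1$. Fix $x_0\in\partial Q$ and a unit vector $w\in T_{x_0}$. Consider the inscribed equilateral triangle with vertex $x_0$ in the plane spanned by $x_0$ and $w$. The product of its three reflections is a reflection of that plane fixing $x_0$, and is the identity on the orthogonal complement. So its holonomy is the reflection of $T_{x_0}$ in $w^\perp$, and its multiplier is $-1$.

Concatenating an even number of such triangles gives any rotation of $T_{x_0}$, with multiplier $1$. By Lemma 6, every orientation-preserving isometry of $T_{x_0}\cong\mathbb R^n$ is approximated by moves of negligible roughness.

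Apply Proposition 2 with $\gamma/(4D)$ in place of $\gamma$. Its set $\mathcal A$ is finite, and $\psi\circ\varphi_{x_0}$ is $C\lambda$-Lipschitz. So its hypotheses hold for one small $\lambda$ and all large $j$, with defects at most $C\varepsilon$. Combining its conclusion with Lemma 3, and recalling that $h=H^{4D}$,
$$d\le CH^{-\gamma}(\varepsilon+H^{4D}).$$
By (8), $H^{4D-\gamma}=o(d)$ and $H^{-\gamma}\le Cd^{-\gamma}$. Hence $d^{1+\gamma}\le C\varepsilon$. ∎

**Proof of Theorem 1.** The constants do not depend on $p$, so the case $p=\infty$ follows by letting $p\to\infty$.

Suppose the theorem fails for finite $p$. Then there are $(1/j)$-dense sets $U_j$, exponents $p_j<\infty$ and bodies $K_j,L_j\in\mathcal K_R$ with
$$d>j\,\varepsilon^{1-\gamma}.\tag{13}$$
X-rays are bounded, and $\|X_uK-X_uK'\|_1\le\operatorname{vol}(K\triangle K')$. So for each fixed $j$, both sides of (13) are continuous in the bodies. After increasing $R$ we may therefore take $K_j$ and $L_j$ smooth. By Blaschke's selection theorem we may assume that both sequences converge.

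Since $d$ is bounded, $\varepsilon\to0$. For $u\in U_j$, the Fourier transform of $1_{K_j}-1_{L_j}$ restricted to $u^\perp$ is that of $X_uK_j-X_uL_j$. So it is at most $C\varepsilon$ in modulus there. These hyperplanes become dense, and the transforms converge locally uniformly. Hence the two limit bodies coincide.

We now have a converging sequence. Proposition 3 gives
$$d\le C\varepsilon^{1/(1+\gamma)}\le C\varepsilon^{1-\gamma}$$
for large $j$, contradicting (13). ∎

**Proof of Theorem 2.** Argue in the same way from $d>j\varepsilon$, with smoothing errors tending to $0$. The limit lies in $\mathcal C$, so Proposition 3(a) gives a contradiction. ∎

## Appendix D. Corollary proofs and tightness

**Proof of Corollary 1.** Normalise so that $K\in\mathcal K_R$, and let $L$ have the same X-rays. Then $K$ and $L$ have the same projections onto each $u^\perp$. So their support functions agree on these hyperplanes, whose unit vectors form a $2\theta$-net of the sphere.

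Let $R'=\max_{x\in L}|x|$. The support function $h_L$ is $R'$-Lipschitz, so $R'\le R+2\theta R'$, and $h_L\ge1-2\theta R'$ on the sphere. For $\theta\le1/(8R)$ this gives $\frac12B^D\subset L\subset2RB^D$. Apply Theorem 1 to $2K,2L\in\mathcal K_{4R}$. ∎

**Proof of Proposition 1.** (a) This is the classical example of Gardner and McMullen. Alternate vertices of a regular $2m$-gon of circumradius $2$ span two different $m$-gons in $\mathcal K_2$, for $m\ge3$. They are exchanged by reflections in $m$ equally spaced lines. A reflection preserves the X-ray in the direction normal to its mirror.

(b) Fix a closed patch of $\partial(RB^D)$ that misses every $u^\perp$. Cut off a cap of small radius $r$ within it. Its height is of order $r^2$, so $d_p\asymp r^{2+n/p}$. Each X-ray changes by $O(r^2)$ on a set of measure $O(r^n)$. Hence $\varepsilon_p\le Cd_p$, while $d_p\to0$ as $r\to0$.

(c) Choose a unit vector $e$ outside every $u^\perp$. Let $K$ be a cylinder with axis $e$, radius $1$ and height $w$, and let $L=K+we$. Then $\operatorname{vol}(K\triangle L)\asymp w$. For each $u\in U$, the body $L$ differs in volume $O(w^2)$ from $K+wu/(u\cdot e)$, which has the same X-ray as $K$ in direction $u$. So $\varepsilon_1=O(w^2)$. ∎

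**Proof of Corollary 2.** *Upper bound.* By Bronshtein (1976), $\mathcal K_R$ has a Hausdorff $\delta$-net $K_1,\dots,K_J$ with $\log J\le C\delta^{-n/2}$. Let $P$ be the law of $Z_i=(u_i,y_i)$. Let $f$ and $f_a$ be the regression functions of $K$ and $K_a$. Some index $a^*$ has $\|f-f_{a^*}\|_{L^1(P)}\le C\delta$.

For a bounded function $\phi$ put
$$T(\phi)=\max_{a,b}\Big|\int\operatorname{sign}(f_a-f_b)\,\phi\,dP-\frac1N\sum_iY_i\operatorname{sign}(f_a-f_b)(Z_i)\Big| .$$
Let $\hat a$ minimise $T(f_a)$, and set $\widehat K=K_{\hat a}$. Then
$$\|f_{\hat a}-f_{a^*}\|_{L^1(P)}\le T(f_{\hat a})+T(f_{a^*})\le2T(f)+C\delta .$$
The summands are sub-Gaussian, so $\mathbb E\,T(f)\le C\sqrt{\log(2J)/N}$. Taking $\delta=N^{-2/(D+3)}$ gives $\mathbb E\,\varepsilon_1(\widehat K,K)\le C\delta$. Theorem 1 and Jensen's inequality give the upper bound.

*Lower bound.* Place at least $cr^{-n}$ disjoint caps of radius $r$ in the patch from Proposition 1(b). Removing any subfamily from $RB^D$ leaves a body in $\mathcal K_R$. Each cap has volume of order $r^{n+2}$.

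If two subfamilies differ in one cap, the Kullback–Leibler divergence between the observations is at most $CNr^{n+4}$. This is at most $1$ for $r=cN^{-1/(D+3)}$. By Assouad's lemma (Tsybakov, 2009, Theorem 2.12), any procedure then misclassifies a fixed fraction of the caps in expectation, for some subfamily.

Given $\widehat K$, declare a cap present if $\widehat K$ contains at least half of its volume. Each error contributes at least half a cap to $\widehat K\triangle K$. So the risk is at least $cr^{-n}r^{n+2}=cr^2$, which is of order $N^{-2/(D+3)}$. ∎
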